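# Exact Smoothing of Nonsmooth Fixed Point Problems by Four Function Evaluations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that the nonsmoothness of a contractive fixed point problem at its solution can be removed by using function values only. One explicit formula, which evaluates the mapping at most four times in any dimension, turns every semialgebraic contraction into a mapping that keeps the fixed point and is continuously differentiable around it. For large values of its single parameter, the new mapping is a global contraction with almost the same factor. More evaluations give any order of smoothness, whereas no bounded number of evaluations suffices for arbitrary contractions. With this smoothing, Anderson acceleration with bounded coefficients has a local convergence factor no larger than its worst-case factor on a linear problem defined by a limiting Jacobian. This factor is attained with asymptotically one evaluation per iteration.

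## 1. Introduction

We study the fixed point problem
$$u=G(u),\tag{1.1}$$
where $G:\mathbb R^n\to\mathbb R^n$ is a contraction with factor $c\in(0,1)$ in the Euclidean norm. The mapping is available only through its values and need not be differentiable at its fixed point $u^*$.

Our main case is that of a *semialgebraic* $G$, whose graph is a finite union of sets defined by finitely many polynomial equations and inequalities. This class is closed under composition, and it contains the piecewise affine mappings and the projections onto second-order and semidefinite cones. We also treat the composite max mappings of Bian and Chen [2],
$$G(u)=H(P_\Omega(Q(u))),\tag{1.2}$$
where $H$ and $Q$ have Lipschitz continuous Jacobians and $P_\Omega$ is the projection onto a box.

Anderson acceleration [1] is a standard derivative-free method for (1.1). We state it with a bound $M$ on the coefficients.

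> **Algorithm 1.1. Anderson(m)**
>
> Choose $u_0\in\mathbb R^n$, an integer $m\ge1$ and $M\in[1,\infty]$. For $k=0,1,\ldots$:
>
> 1. Set $y_k=G(u_k)$, $x_k=y_k-u_k$ and $m_k=\min\{m,k\}$.
> 2. Find $\alpha^k$ minimizing $\big\|\sum_{i=0}^{m_k}\alpha_ix_{k-m_k+i}\big\|$ subject to $\sum_i\alpha_i=1$ and $\sum_i|\alpha_i|\le M$.
> 3. Set $u_{k+1}=\sum_{i=0}^{m_k}\alpha_i^k\,y_{k-m_k+i}$.

The original method has $M=\infty$, and EDIIS(m) has $M=1$. A run of the original method that satisfies the customary assumption of bounded coefficients is also a run with a finite $M$.

Toth and Kelley [16] proved local r-linear convergence under that assumption when $G'$ is Lipschitz continuous. Chen and Kelley [8] needed only a continuous $G'$. The recent rate results of Bian and Li [4] and of Lerman and Zhang [11] require differentiability at $u^*$.

Less is known without differentiability. EDIIS(m) converges with r-factor $c^{1/(m+1)}$ [8]. Anderson(1) converges when $c$ is below a threshold [2, 3, 15], and Anderson(m) converges locally when the nonsmooth part of $G$ has a small Lipschitz constant [3].

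Bian and Chen [2] took a different route for (1.2). They designed a smoothing function $\psi(\cdot,\mu)$ of $\max\{\cdot,0\}$ for which the smoothed mapping is a contraction with *exactly the same fixed point* once $\mu$ is small. Li and Bian [12] extended the convergence theory to any $G$ supplied with a suitable exact smoothing. Its existence is an assumption in their work, verified for max-type problems, where the kinks are known explicitly. This leaves open which contractions can be smoothed exactly, and whether one has to know where their kinks are.

We prove that every semialgebraic contraction can be smoothed exactly near its fixed point, with no knowledge of its kinks, of $u^*$ or of $c$. In section 2 we construct a mapping $\mathcal G_J$ from four values of $G$ and show that it fixes $u^*$ and is $C^1$ near $u^*$ (Theorem 2.5). We then obtain smoothness of any order (Theorem 2.7) and show that no such construction exists for all contractions (Theorem 2.8).

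In section 3 we prove that Anderson(m) with this smoothing converges at least as fast as it does, in the worst case, on a linear problem (Theorem 3.2). We also reduce the cost of reaching accuracy $\epsilon$ to one evaluation per iteration plus $o(\ln(1/\epsilon))$ evaluations in total (Theorem 3.4). Section 4 gives applications.

The construction starts from an observation on the function of [2]. It satisfies
$$\psi(t,\mu)=\int_0^\infty\max\{t-s,0\}\,\psi''(s,\mu)\,ds,\qquad \int_0^\infty\psi''\,ds=1,\qquad\int_0^\infty s\,\psi''\,ds=0 .$$
Thus it is a Richardson extrapolation of one-sided shifts, and we apply such an extrapolation to $G$ itself.

Several other ideas are borrowed. Comparing with a quantity that vanishes more slowly than the residual comes from active set identification [9]. Selecting a generalized Jacobian by a hierarchy of directions is familiar from lexicographic differentiation [13]. The Hölder expansion of semialgebraic mappings appears in [6], and Lemma 2.3 is a case of the Puiseux theorem with parameters [14]. Deterministic black-box smoothing with global smoothness bounds cannot have a dimension-free cost [10]. Our results do not conflict with this, since we smooth only in a neighborhood of $u^*$ whose size depends on $G$.

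Throughout, $F(u)=G(u)-u$, $e=u-u^*$, $e_k=u_k-u^*$ and $g(w)=G(u^*+w)-u^*$. Then
$$(1-c)\|e\|\le\|F(u)\|\le(1+c)\|e\|.\tag{1.3}$$
We write $\mathcal B(\delta,u)$ for the open ball of radius $\delta$ about $u$, and $\operatorname{Lip}(\Phi;S)$ for the Lipschitz constant of $\Phi$ on $S$. A mapping $\Phi$ is *strictly differentiable* at $u^*$ with Jacobian $A$ if $\operatorname{Lip}(\Phi-A;\mathcal B(\delta,u^*))\to0$ as $\delta\to0$. The set of limits of $G'(u)$ as $u\to u^*$ is $\partial_BG(u^*)$. Constants denoted by $C$ may depend on $G$ and may change from line to line.

## 2. Smoothing approximation from function values

### 2.1. The construction

Suppose for a moment that $g$ equals a linear mapping $A$ on a cone around a vector $v$. If $\|e\|\ll t$, then $G(u+tv)=u^*+Ae+tAv$. Two values of $t$ therefore determine $u^*+Ae$, on whichever side of the kinks $u$ lies. For a general $G$ the shift has to shrink with the residual, and the resulting mappings have to be joined smoothly.

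Let $a_i$ be the logarithm of the $i$th prime. These numbers are linearly independent over $\mathbb Q$. For $j\ge3$, put
$$t_j=(j!)^{-1/4},\qquad\theta_j=j^{-1/4},\qquad r_j=t_{j+2},\qquad p_j=t_jv_j,\tag{2.1}$$
where
$$v_j=\big((\ln j)^{-a_1},\ldots,(\ln j)^{-a_n}\big)^{\rm T}.\tag{2.2}$$
Note that $t_j=\theta_jt_{j-1}$. In this subsection we use only that $\{v_j\}$ is bounded and $\|v_j-v_{j-1}\|=O(1/j)$, so a constant direction is also allowed. For $j\ge4$, define
$$E_j(u)=\frac{G(u+p_j)-\theta_j\,G(u+p_{j-1})}{1-\theta_j}.\tag{2.3}$$

Fix a $C^\infty$ function $\chi:\mathbb R\to[0,1]$ that is $0$ on $(-\infty,\frac13]$ and $1$ on $[\frac23,\infty)$. Set
$$\Lambda_j=\ln\frac{r_j}{r_{j+1}},\qquad \chi_j(x)=\chi\Big(\frac1{\Lambda_j}\ln\frac{\|x\|}{r_{j+1}}\Big),\qquad\chi_j(0)=0 .$$

The smoothing parameter is an integer $J\ge4$. Let $\tilde E_J=G$ and $\tilde E_j=E_j$ for $j>J$. For $j\ge J$, put
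$$\lambda_j(u)=\chi_j(\tilde E_j(u)-u),\qquad T_j=\lambda_j\tilde E_j+(1-\lambda_j)E_{j+1}.$$
The smoothing approximation of $G$ is
$$\mathcal G_J(u)=\begin{cases}T_j(u)&\text{if } r_{j+1}<\|F(u)\|\le r_j\text{ for some } j\ge J,\\ G(u)&\text{if } \|F(u)\|>r_J\text{ or }F(u)=0.\end{cases}\tag{2.4}$$
Computing $\mathcal G_J(u)$ requires $G$ only at the four points $u$, $u+p_{j-1}$, $u+p_j$ and $u+p_{j+1}$. Where $\|F(u)\|\le r_{J+1}$, we have $\mathcal G_J(u)=\mathcal G_4(u)$.

The nonsmooth quantity $\|F(u)\|$ selects the index $j$, but for $j>J$ it does not enter $\lambda_j$. The first lemma shows that the selection creates no kinks. We state it for general $r_j$ and $E_j$, since it is used again in subsection 2.3.

**Lemma 2.1.** *Let $r_j$ be positive and decreasing with $r_{j+1}/r_j\to0$, and let $U_j=\mathcal B(2r_{j-1}/(1-c),u^*)$. Suppose that a matrix $A$ with $\|A\|\le c$ and numbers $\eta_j\to0$ satisfy, for large $j$,*
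$$\operatorname{Lip}(E_j-A;U_j)\le\eta_j,\qquad\|E_j(u^*)-u^*\|\le\eta_jr_{j+1}.\tag{2.5}$$
*Then the mapping (2.4) has the following properties.*

*(i) For every $J$, $\mathcal G_J(u^*)=u^*$ and $\mathcal G_J$ is strictly differentiable at $u^*$ with Jacobian $A$.*

*(ii) If $E_j$ is $C^1$ on $U_j$ for all large $j$, then $\mathcal G_J$ is $C^1$ near $u^*$.*

*(iii) For every $\hat c\in(c,1)$ and all large $J$, $\mathcal G_J$ is a contraction on $\mathbb R^n$ with factor $\hat c$, and $\|\mathcal G_J(u)-G(u)\|\le2r_J/(1-c)$ for all $u$.*

*Proof.* Consider the open sets
$$N_j=\{u:\ r_{j+1}/2<\|F(u)\|<2r_j\}.$$
By (1.3), $N_j\subset U_{j+1}\subset U_j$, and $\|e\|\ge r_{j+1}/4$ on $N_j$. Hence (2.5) gives
$$\|E_i(u)-u^*-Ae\|\le5\eta_i\|e\|,\qquad u\in N_j,\quad i=j,j+1.$$
From now on $j\ge J$ exceeds a threshold that does not depend on $J$. Then each $\Phi\in\{G,E_j,E_{j+1}\}$ satisfies, on $N_j$,
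$$\|\Phi(u)-u^*\|\le\tfrac{1+c}2\|e\|,\qquad\tfrac{1-c}2\|e\|\le\|\Phi(u)-u\|\le2\|e\|.\tag{2.6}$$

In particular, $\ln\|\tilde E_j(u)-u\|$ and $\ln\|F(u)\|$ differ by at most $\ln(4/(1-c))$. Since $\Lambda_j\to\infty$, for $u\in N_j$ we get
$$\lambda_j(u)=1\ \text{ if }\|F(u)\|>r_j/2,\qquad\lambda_j(u)=0\ \text{ if }\|F(u)\|<2r_{j+1}.$$
Apply this to $j$ and its neighbors. Both $T_j$ and $\mathcal G_J$ equal $\tilde E_j$ where $r_j<\|F\|<2r_j$, and both equal $E_{j+1}$ where $r_{j+1}/2<\|F\|\le r_{j+1}$. Therefore
$$\mathcal G_J=T_j\quad\text{on the whole of }N_j.\tag{2.7}$$

The mapping $T_j$ is locally Lipschitz on $N_j$, and almost everywhere
$$T_j'=\lambda_j\tilde E_j'+(1-\lambda_j)E_{j+1}'+(\tilde E_j-E_{j+1})\nabla\lambda_j^{\rm T}.$$
By (2.6), $\|\tilde E_j-E_{j+1}\|\le2\|e\|$ and $\|\nabla\lambda_j\|\le C/(\Lambda_j\|e\|)$. Consequently
$$\|T_j'-A\|\le\eta_j+\eta_{j+1}+\frac C{\Lambda_j}\quad(j>J),\qquad\|T_J'\|\le c+\eta_{J+1}+\frac C{\Lambda_J},\tag{2.8}$$
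where the second bound holds for large $J$.

We have $\mathcal G_J(u^*)=u^*$ by definition, and $\mathcal G_J$ is continuous at $u^*$ by (2.6). A continuous mapping on a convex open set is $K$-Lipschitz if it is locally Lipschitz off one point and its Jacobian has norm at most $K$ almost everywhere. So the first bound in (2.8) proves (i).

Under the hypothesis of (ii), (2.7) shows that $\mathcal G_J$ is $C^1$ on a punctured neighborhood of $u^*$. By (2.8) its Jacobian tends to $A$ at $u^*$, which proves (ii).

Finally, the sets $N_j$, $j\ge J$, and $\{\|F\|>r_J\}$ cover $\mathbb R^n\setminus\{u^*\}$. So (2.8) gives the contraction factor in (iii). The error bound follows from (2.6) and (1.3). ∎

To obtain (2.5) for the mappings (2.3), we use the following condition. It is verified in the next subsection. Let $B_j=\mathcal B(j^{-1/5}t_j,\,p_j)$.

**Assumption 2.1.**

(i) There are a positively homogeneous mapping $h$ and $\gamma>0$ such that $g(w)=h(w)+O(\|w\|^{1+\gamma})$ as $w\to0$.

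(ii) There is a matrix $A$ such that $\delta_j:=\operatorname{Lip}(g-A;B_j)\to0$.

**Proposition 2.2.** *Under Assumption 2.1, the mappings (2.3) satisfy the hypotheses of Lemma 2.1. Moreover,*
$$\|E_j(u^*)-u^*\|\le C\theta_jr_{j+1}.\tag{2.9}$$
*If $g$ is $C^1$ on $B_j$ for large $j$, then $E_j$ is $C^1$ on $U_j$ for large $j$.*

*Proof.* Since $g$ is $c$-Lipschitz, $\|A\|\le c$. The radius of $U_j$ is $2t_{j+1}/(1-c)=O(j^{-1/4}t_j)$. Thus, for large $j$ and $u\in U_j$, we have $e+p_j\in B_j$ and $e+p_{j-1}\in B_{j-1}$. This gives the last assertion, and also
$$\operatorname{Lip}(E_j-A;U_j)\le\frac{\delta_j+\theta_j\delta_{j-1}}{1-\theta_j}\to0 .$$

The mapping $h(w)=\lim_{t\downarrow0}g(tw)/t$ is $c$-Lipschitz. Using $t_j=\theta_jt_{j-1}$, we find
$$\begin{aligned}(1-\theta_j)(E_j(u^*)-u^*)&=g(p_j)-\theta_jg(p_{j-1})\\&=t_j\big(h(v_j)-h(v_{j-1})\big)+O(t_jt_{j-1}^\gamma)=O(t_j/j).\end{aligned}$$
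As $r_{j+1}=t_{j+3}\sim j^{-3/4}t_j$, this is (2.9). ∎

### 2.2. Semialgebraic and composite max mappings

We use three standard facts from [5].

- Sets and functions defined by first-order formulas from semialgebraic ones are semialgebraic.
- A semialgebraic function $\varphi$ satisfies an identity $P(x,\varphi(x))=0$ with a nonzero polynomial $P$.
- A bounded semialgebraic function of $t>0$ has a limit as $t\downarrow0$, and approaches it at a rate $O(t^\gamma)$ for some $\gamma>0$.

The next lemma describes $g$ along most rays.

**Lemma 2.3.** *Let $G$ be a semialgebraic contraction. There are an integer $q\ge1$ and a nonzero polynomial $D$ with the following property. For each $v\in\mathbb R^n$ with $D(v)\ne0$, there is a holomorphic mapping $f$ near $(0,v)\in\mathbb C\times\mathbb C^n$ such that*
$$g(tw)=t\,f(t^{1/q},w)\tag{2.10}$$
*for all real $(t,w)$ near $(0,v)$ with $t>0$. If every component of $G$ satisfies a nontrivial polynomial identity of degree at most $d$ in the dependent variable, one can take $q=d!$.*

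*Proof.* The function $\varphi(t,w)=g_i(tw)/t$ is continuous for $t>0$ and bounded by $c\|w\|$. It satisfies $P(t,w,\varphi)=0$ for a squarefree polynomial $P$ whose degree in the last variable is between $1$ and $d$. The product of the leading coefficient and the discriminant of $P$ in that variable is a nonzero polynomial. Write it as $t^kD_i(t,w)$ with $D_i(0,\cdot)\not\equiv0$, and put $D=\prod_iD_i(0,\cdot)$.

Let $D(v)\ne0$. For small $\delta$, the roots of $P$ form an unramified covering, with at most $d$ sheets, of the complex domain
$$\{0<|t|<\delta\}\times\{\|w-v\|<\delta\}.$$
The fundamental group of this domain is $\mathbb Z$. Hence the substitution $t=\tau^q$, $q=d!$, turns the roots into single-valued holomorphic functions that are distinct at every point. By continuity, $\varphi(\tau^q,w)$ coincides with one of them, say $f_i$, for $\tau>0$ and real $w$.

The roots are $O(|t|^{-k})$, so the Laurent series of $f_i$ in $\tau$ has finitely many negative powers. Since $\varphi$ is bounded, their coefficients vanish for real $w$, and hence identically. Thus $f_i$ is holomorphic at $(0,v)$. ∎

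By (2.10), if $D(v)\ne0$ and $(t,w)$ is close to $(0,v)$ with $t>0$, then $g$ is analytic near $tw$. Furthermore,
$$g'(tw)=\partial_wf(t^{1/q},w)\ \longrightarrow\ A(v):=\partial_wf(0,v)\qquad\text{as }t\downarrow0,\ w\to v.\tag{2.11}$$

A fixed direction may lie in the unknown set $\{D=0\}$. The directions (2.2) eventually avoid every such set, with a margin given by the following lemma.

**Lemma 2.4.** *Let $z(s)=(s^{a_1},\ldots,s^{a_l})$ for $s>0$.*

*(i) For each nonzero polynomial $P$, there are $b\ge0$ and $\kappa\ne0$ with $P(z(s))=s^b(\kappa+o(1))$ as $s\downarrow0$.*

*(ii) Let $\varphi$ be a semialgebraic function whose domain contains $z(s)$ for all small $s$. If $\varphi$ is bounded, then $\lim_{s\downarrow0}\varphi(z(s))$ exists. If $\varphi$ is positive, then $\varphi(z(s))\ge s^N$ for some $N$ and all small $s$.*

*Proof.* Distinct monomials give distinct powers of $s$, which proves (i).

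By (i), every polynomial has constant sign along $z(s)$ for small $s$. So $z(s)$ eventually stays inside, or eventually stays outside, any given semialgebraic set. Applying this to the sets $\{\varphi<y\}$, $y\in\mathbb R$, shows that the lower and upper limits of $\varphi(z(s))$ agree.

If $\varphi>0$, divide its polynomial identity by a power of $\varphi$ to get $\sum_{i\ge0}P_i\varphi^i=0$ with $P_0\not\equiv0$. Where $\varphi\le1$, this gives $|P_0|\le\varphi\sum_{i\ge1}|P_i|$. The last sum is bounded along $z(s)$, so (i) applied to $P_0$ finishes the proof. ∎

We can now prove the main result.

**Theorem 2.5.** *Let $G$ be a contraction with factor $c$ that is semialgebraic or has the form (1.2). Then Assumption 2.1 holds for the directions (2.2), and the mapping $\mathcal G_J$ in (2.1)–(2.4) has the following properties.*

*(i) For every $J\ge4$, $\mathcal G_J(u^*)=u^*$ and $\mathcal G_J$ is strictly differentiable at $u^*$. Its Jacobian $A$ does not depend on $J$, and $\|A\|\le c$.*

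*(ii) If $G$ is semialgebraic, then $\mathcal G_J$ is continuously differentiable in a neighborhood of $u^*$, and $A\in\partial_BG(u^*)$.*

*(iii) For every $\hat c\in(c,1)$ and all large $J$, $\mathcal G_J$ is a contraction on $\mathbb R^n$ with factor $\hat c$, and $\|\mathcal G_J(u)-G(u)\|\le2r_J/(1-c)$ for all $u$.*

*Proof.* We verify Assumption 2.1 in each case and then apply Proposition 2.2 and Lemma 2.1.

First let $G$ be semialgebraic. For each $w$, the mapping $t\mapsto g(tw)/t$ is bounded and semialgebraic, so it has a limit $h(w)$. Clearly $h$ is positively homogeneous. The mappings $g(t\,\cdot)/t$ are all $c$-Lipschitz, so the convergence is uniform on the unit ball. Therefore the semialgebraic function
$$t\mapsto\max_{\|w\|\le1}\|g(tw)/t-h(w)\|$$
tends to zero, and it is $O(t^\gamma)$ for some $\gamma>0$. This is Assumption 2.1(i).

For $D(v)\ne0$ and $\eta>0$, let $\Delta(v,\eta)$ be the supremum of those $\delta\in(0,1]$ for which
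$$g\text{ is }C^1\text{ near }tw\ \text{ and }\ \|g'(tw)-A(v)\|\le\eta\qquad\text{whenever }0<t<\delta,\ \|w-v\|<\delta .$$
Both $A(\cdot)$ and $\Delta$ are semialgebraic. By (2.11), $\|A(v)\|\le c$ and $\Delta>0$.

Put $s_j=1/\ln j$. Lemma 2.4 with $l=n$ shows that $D(v_j)\ne0$ for large $j$ and that $A(v_j)$ converges to a matrix $A$. With $l=n+1$ it gives, for large $j$,
$$\Delta\big(v_j,s_j^{a_{n+1}}\big)\ge(\ln j)^{-N}>\max\{t_j,\,j^{-1/5}\}.$$
Hence $g$ is $C^1$ on $B_j=t_j\,\mathcal B(j^{-1/5},v_j)$, and
$$\sup_{B_j}\|g'-A\|\le s_j^{a_{n+1}}+\|A(v_j)-A\|\to0 .$$
This proves Assumption 2.1(ii). Since $p_j\to0$, it also shows that $A\in\partial_BG(u^*)$.

Now let $G$ have the form (1.2), and put $w^*=Q(u^*)$. For small $y$ we have $P_\Omega(w^*+y)=P_\Omega(w^*)+P_\Omega'(w^*;y)$, where the last term is the directional derivative. So Assumption 2.1(i) holds with $\gamma=1$ and
$$h(w)=H'(P_\Omega(w^*))\,P_\Omega'(w^*;Q'(u^*)w).$$

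Let $R_i(w)$ be the $i$th component of $P_\Omega(Q(u^*+w))$. For $w\in B_j$,
$$Q_i(u^*+w)-w_i^*=t_j\big(\nabla Q_i(u^*)^{\rm T}v_j+O(j^{-1/5})\big).$$
If $\nabla Q_i(u^*)\ne0$, Lemma 2.4(i) shows that this quantity has one fixed sign for all large $j$. On that side of $w_i^*$, and close to it, the scalar projection is affine with slope $\sigma_i\in\{0,1\}$. If $\nabla Q_i(u^*)=0$, then $\operatorname{Lip}(R_i;B_j)=O(t_j)$, and we put $\sigma_i=0$.

In both cases $R_i-\sigma_i\nabla Q_i(u^*)^{\rm T}$ has Lipschitz constant $O(t_j)$ on $B_j$. Since $H'$ is Lipschitz continuous, Assumption 2.1(ii) holds with $\delta_j=O(t_j)$ and
$$A=H'(P_\Omega(w^*))\operatorname{diag}(\sigma_i)\,Q'(u^*).$$
The proof is complete. ∎

The first half of Assumption 2.1 holds whenever $G$ is semismooth of some positive order at $u^*$. It already gives differentiability at the fixed point, if the direction is chosen at random.

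**Proposition 2.6.** *Suppose that Assumption 2.1(i) holds. For almost every $v\in\mathbb R^n$, the mapping $\mathcal G_J$ built with $v_j\equiv v$ is differentiable at $u^*$, with Jacobian $A=h'(v)$ and $\|A\|\le c$.*

*Proof.* The $c$-Lipschitz mapping $h$ is differentiable at almost every $v$, by Rademacher's theorem. Let $r_{j+1}<\|F(u)\|\le r_j$ with $j>J$, and let $i\in\{j,j+1\}$. As $j\to\infty$, we have $\|e\|=o(t_i)$ and $t_it_{i-1}^\gamma=o(\|e\|)$. Therefore
$$\begin{aligned}E_i(u)-u^*&=\frac{t_i}{1-\theta_i}\big(h(v+e/t_i)-h(v+e/t_{i-1})\big)+O(t_it_{i-1}^\gamma)\\&=h'(v)e+o(\|e\|).\end{aligned}$$
The value $\mathcal G_J(u)$ is a convex combination of $E_j(u)$ and $E_{j+1}(u)$, so it has the same expansion. ∎

### 2.3. Smoothness of higher order

Many classical convergence theorems need a Lipschitz continuous Jacobian. A longer extrapolation provides this and more. It has to cancel negative as well as positive powers of the shift, because the higher derivatives of $G$ may blow up near $u^*$.

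Given positive integers $q_j$ and $L_j$, define weights $\omega_{ji}$ by
$$\sum_{i=0}^{2q_jL_j}\omega_{ji}\zeta^i=\prod_{k\in\mathbb Z,\ 0<|k|\le q_jL_j}\frac{\zeta-2^{k/q_j}}{1-2^{k/q_j}}.\tag{2.12}$$
In this subsection only, we fix $v\in\mathbb R^n$ and use (2.4) with
$$r_j=t_j^2,\qquad E_j(u)=\sum_{i=0}^{2q_jL_j}\omega_{ji}\,G(u+2^it_jv).\tag{2.13}$$

**Theorem 2.7.** *Let $G$ be a semialgebraic contraction, let $q$ and $D$ be as in Lemma 2.3, and let $D(v)\ne0$, which holds for almost every $v$.*

*(i) Let $\nu\ge1$ be an integer and $\bar q$ a multiple of $q$. If $q_j\equiv\bar q$ and $L_j\equiv6\nu+1$, then $\mathcal G_J$ is $C^\nu$ near $u^*$. Each of its values requires at most $4\bar q(6\nu+1)+3$ evaluations of $G$.*

*(ii) Let $q_j=L_j!$, where $L_j\to\infty$ so slowly that $2^{2q_jL_j}\le t_j^{-1/4}$ and $\sum_i|\omega_{ji}|\le1/t_j$ for large $j$. Then $\mathcal G_J$ is $C^\infty$ near $u^*$.*

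*In both cases, the conclusions of Lemma 2.1 hold with $A=A(v)$.*

*Proof.* Expand $f$ in (2.10) about $(0,v)$. Its Taylor coefficients satisfy $\|f_{k,\alpha}\|\le K^{1+k+|\alpha|}$ for some $K$, where $k\ge0$ and $\alpha$ is a multi-index. Choose $t_*>0$ small. For $0<t\le t_*$ and $\|e\|\le t^{3/2}$, we then have
$$g(tv+e)=\sum_{k,\alpha}f_{k,\alpha}\,t^{\,b}e^\alpha,\qquad b=1+\frac kq-|\alpha| ,\tag{2.14}$$
and the series also converges for complex $e$ in this ball.

The terms with $b=0$ form the series
$$\Gamma(e)=\sum_{|\alpha|\ge1}f_{q(|\alpha|-1),\alpha}\,e^\alpha .$$
It is analytic on a fixed neighborhood of $0$, with $\Gamma(0)=0$ and $\Gamma'(0)=A(v)$.

A general term of (2.14) is bounded by $K^{1+k+|\alpha|}t^\sigma$, where $\sigma=1+k/q+|\alpha|/2$. These bounds are summable at $t=t_*$. If $|b|>L$, then $1+k/q>L$ or $|\alpha|>L$, and so $\sigma>L/2$. Hence the terms with $|b|>L$ have total size at most $C(t/t_*)^{L/2}$, with $C$ independent of $L$.

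For large $j$, $q$ divides $q_j$. By (2.12), the sum $\sum_i\omega_{ji}(2^it_j)^b$ then equals $1$ for $b=0$, and it vanishes for every exponent in (2.14) with $0<|b|\le L_j$. Thus
$$E_j(u)=u^*+\Gamma(e)+R_j(e),$$
where $R_j$ is holomorphic on the complex ball $\|e\|<t_j^{3/2}$ and is bounded there by
$$C\sum_i|\omega_{ji}|\,(2^it_j/t_*)^{L_j/2}.$$
In case (i) this is $O(t_j^{3\nu+1/2})$. In case (ii) it is at most $Ct_j^{L_j/4-1}$ for large $j$, and so it is $O(t_j^{3\nu+1/2})$ for every $\nu$.

The radius of $U_j$ is less than $t_j^{3/2}/2$ for large $j$. Cauchy's estimates give
$$\|R_j^{(i)}(e)\|\le Ct_j^{\,3\nu+1/2-3i/2},\qquad u\in U_j,\quad0\le i\le\nu.\tag{2.15}$$
In particular (2.5) holds, and Lemma 2.1 applies. By (2.7), for large $j$,
$$\mathcal G_J(u)-u^*-\Gamma(e)=\lambda_j(u)R_j(e)+(1-\lambda_j(u))R_{j+1}(e)\qquad\text{on }N_j.\tag{2.16}$$

The derivatives of $E_j$ up to order $\nu$ are bounded on $U_j$, uniformly in $j$. Also $\|\chi_j^{(i)}(x)\|\le C\|x\|^{-i}$. By (2.6) and the chain rule,
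$$\|\lambda_j^{(i)}(u)\|\le C\|e\|^{-i}\le Ct_j^{-3i}\qquad\text{on }N_j,$$
because $\|e\|\ge r_{j+1}/4\ge t_j^3$ there. Together with (2.15), this shows that (2.16) and its derivatives up to order $\nu$ are $O(t_j^{1/2})$.

So the left side of (2.16) is $C^\nu$ on a punctured neighborhood of $u^*$, vanishes at $u^*$, and tends to zero there together with its derivatives up to order $\nu$. By the mean value theorem, it is $C^\nu$ on the full neighborhood. ∎

In (ii), the sequence $L_j$ does not depend on $G$. The number of evaluations may grow as slowly as one wishes when $\|F(u)\|\to0$.

### 2.4. Arbitrary contractions

Some hypothesis on $G$ is necessary. By a *scheme with $N$ evaluations* we mean any deterministic rule that, given $u$, evaluates $G$ at no more than $N$ adaptively chosen points and returns a vector $\mathcal G(u)$. The rule may be nonlinear and discontinuous, and it may depend on $n$ and $c$.

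**Theorem 2.8.** *Let $n,N\ge1$ and $c\in(0,1)$. For every scheme with $N$ evaluations, there is a contraction $G$ with factor $c$ for which the following cannot all hold: $\mathcal G(u^*)=u^*$, $\mathcal G$ is differentiable at $u^*$, and $I-\mathcal G'(u^*)$ is nonsingular.*

*Proof.* We take $G(u)=(\varphi(u_1),0,\ldots,0)^{\rm T}$ and construct $\varphi$ in steps. At each step there is an interval $[z-\rho,z+\rho]$ such that $\varphi$ is already defined off its interior, with $\varphi(z\pm\rho)=z$. Initially $z=0$, $\rho=1$, and $\varphi=0$ off $(-1,1)$.

Let $\kappa=c/8$. To *exclude* a number $x$, choose $z'=z\pm2\kappa\rho$ with $|x-z'|\ge2\kappa\rho$, and put $\rho'=\kappa\rho$. Set $\varphi(z'\pm\rho')=z'$, and interpolate linearly on the two gaps between the old and new endpoints. The new slopes are at most $2\kappa/(1-3\kappa)\le c$ in modulus. Now $\varphi(x)$ is defined, and $x$ is at distance at least $\rho'$ from the new interval.

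A round begins with the current $z$ and $\rho$. Run the scheme at the two points $u^\pm=(z\pm\rho,0,\ldots,0)^{\rm T}$, excluding the first coordinate of each query before answering it. With $y^\pm=\mathcal G(u^\pm)-u^\pm$, form the secant estimate
$$\hat x=z+\rho-2\rho\,\frac{(y^+)^{\rm T}(y^+-y^-)}{\|y^+-y^-\|^2},$$
or $\hat x=z$ if $y^+=y^-$. End the round by excluding $\hat x$.

Over infinitely many rounds the intervals shrink to a point $x^*$. Setting $\varphi(x^*)=x^*$ makes $\varphi$ continuous and $c$-Lipschitz, and $u^*=(x^*,0,\ldots,0)^{\rm T}$. A round has at most $2N+1$ steps, so in every round
$$|\hat x-x^*|\ge\kappa^{2N+1}\rho .$$

If the three properties held, we would have $y^\pm=(z\pm\rho-x^*)\,b+o(\rho)$, where $b\ne0$ is the first column of $\mathcal G'(u^*)-I$. This gives $\hat x-x^*=o(\rho)$, a contradiction. ∎

## 3. Anderson acceleration with the smoothing approximation

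Since $\mathcal G_J$ is a single fixed mapping, results for smooth problems apply to it as they stand. For large $J$ it is a contraction that is differentiable at $u^*$, as required in [4]. With $\nu=2$ in Theorem 2.7, it has near $u^*$ the Lipschitz continuous Jacobian used in [16] and in the superlinear convergence theory of Broyden's method [7]. In this section we give a direct analysis of Anderson(m).

### 3.1. The convergence factor

We first define the factor for a linear problem. Let $M<\infty$ and $\|A\|\le c$. For a window $X=(x_0,\ldots,x_m)$ of residuals, put $|X|=\max_i\|x_i\|$. Let $\pi(X)$ be the point of least norm in the compact convex set
$$\Big\{\sum\nolimits_i\alpha_ix_i:\ \sum\nolimits_i\alpha_i=1,\ \sum\nolimits_i|\alpha_i|\le M\Big\}.$$
On an affine mapping with matrix $A$, one step of Algorithm 1.1 replaces $X$ by
$$S(X)=(x_1,\ldots,x_m,A\pi(X)).$$
The mapping $S$ is positively homogeneous. It is continuous, because the coefficients range over a compact set and the point of least norm is unique. Define
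$$\varrho_{m,M}(A)=\inf_{l\ge1}\ \max_{|X|=1}|S^l(X)|^{1/l}.$$
The maxima of $|S^l(X)|$ are submultiplicative in $l$, so the infimum is also the limit. Thus $\varrho_{m,M}(A)$ is the worst-case factor, over all initial windows, of Anderson(m) on the linear problem. From $\|\pi(X)\|\le\|x_m\|$ we get $|S(X)|\le|X|$ and $\varrho_{m,M}(A)\le\|A\|$. Conditions under which Anderson(m) improves on $\|A\|$ are given in [11].

The next lemma concerns Algorithm 1.1 with arbitrary vectors $y_k$ in place of $G(u_k)$. Its first part follows the usual argument [4, 8, 16]. Write
$$\xi_k=y_k-u^*-Ae_k,\qquad W_k=\max_{0\le i\le m_k}\|x_{k-i}\| .$$

**Lemma 3.1.** *Let $M<\infty$ and $\|A\|\le c$.*

*(i) Suppose that there are $\delta_*>0$ and a function $\varepsilon(t)\to0$ as $t\to0$ such that*
$$\|\xi_k\|\le\varepsilon(\|e_k\|)\,\|e_k\|\qquad\text{whenever }u_0,\ldots,u_k\in\mathcal B(\delta_*,u^*).\tag{3.1}$$
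*If $u_0$ is close enough to $u^*$, then all iterates lie in this ball and $u_k\to u^*$.*

*(ii) If $u_k\to u^*$ and $\xi_k=o(\|e_k\|)$, then $W_k$ is eventually nonincreasing,*
$$\|x_{k+1}\|\le c\|x_k\|+o(W_k),\tag{3.2}$$
*and*
$$\limsup_{k\to\infty}\|u_k-u^*\|^{1/k}=\limsup_{k\to\infty}\|F(u_k)\|^{1/k}\le\varrho_{m,M}(A)\le c.\tag{3.3}$$

*Proof.* We have $x_i=(A-I)e_i+\xi_i$. If $\|\xi_i\|\le\varepsilon\|e_i\|$ with $\varepsilon\le(1-c)/2$, then
$$\|y_i-u^*\|\le\|e_i\|,\qquad\tfrac{1-c}2\|e_i\|\le\|x_i\|\le2\|e_i\|.\tag{3.4}$$
If this holds throughout the $k$th window, then
$$\|e_{k+1}\|\le\frac{2M}{1-c}W_k.\tag{3.5}$$

Let a bar denote the combination over that window with coefficients $\alpha^k$. From $e_{k+1}=A\bar e+\bar\xi$ and $\bar x=(A-I)\bar e+\bar\xi$ we obtain
$$x_{k+1}=A\bar x+\xi_{k+1}-\bar\xi .$$
So, if also $\|\xi_{k+1}\|\le\varepsilon\|e_{k+1}\|$, then
$$\|x_{k+1}-A\bar x\|\le\frac{4M\varepsilon}{1-c}W_k,\qquad\|\bar x\|\le\|x_k\|.\tag{3.6}$$

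(i) Take $\varepsilon=(1-c)^2/(8M)$, and take $\delta\le\delta_*$ such that $\varepsilon(t)\le\varepsilon$ for $t<\delta$. Let $\|e_0\|<(1-c)\delta/(4M)$. Suppose that $u_0,\ldots,u_k\in\mathcal B(\delta,u^*)$ and $W_k\le\|x_0\|$. Then (3.4) and (3.5) put $u_{k+1}$ in the same ball, and (3.6) gives $\|x_{k+1}\|\le\frac{1+c}2W_k$. By induction, $W_k$ is nonincreasing and $W_{k+m+1}\le\frac{1+c}2W_k$. Hence $u_k\to u^*$.

(ii) Now (3.6) holds for large $k$ with $\varepsilon\to0$. This gives (3.2) and the eventual monotonicity of $W_k$. It also shows that the windows $X_k=(x_{k-m},\ldots,x_k)$ satisfy
$$X_{k+1}=S(X_k)+o(|X_k|).$$
The mapping $S$ is homogeneous and uniformly continuous on the unit ball. Thus, for each fixed $l$,
$$X_{k+l}=S^l(X_k)+o(|X_k|).$$
It follows that $\limsup_k|X_k|^{1/k}\le\max_{|X|=1}|S^l(X)|^{1/l}$. Taking the infimum over $l$ and using (3.4) and (1.3), we obtain (3.3). ∎

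**Theorem 3.2.** *Suppose that Assumption 2.1 holds, as it does for every semialgebraic or composite max contraction. Let $m\ge1$.*

*(i) For every $J\ge4$ and $M<\infty$, Anderson(m) applied to $\mathcal G_J$ satisfies (3.3) whenever $u_0$ is close enough to $u^*$.*

*(ii) EDIIS(m) with $y_k=\mathcal G_{J_k}(u_k)$ and $J_k=4+\lfloor\sqrt k\rfloor$ satisfies (3.3), with $M=1$, for every $u_0\in\mathbb R^n$.*

*Proof.* Differentiability of $\mathcal G_J$ at $u^*$ gives (3.1), so (i) follows from Lemma 3.1.

For (ii), fix $\hat c\in(c,1)$. Lemma 2.1(iii) gives $\|y_k-u^*\|\le\hat c\|e_k\|$ for large $k$. The coefficients are nonnegative, so from then on the largest error in the window is reduced by the factor $\hat c$ every $m+1$ steps. Thus $u_k\to u^*$ r-linearly.

On the other hand, $\ln(1/r_{J_k+1})=O(\sqrt k\ln k)=o(k)$. Hence $\|F(u_k)\|\le r_{J_k+1}$ for large $k$, and then $y_k=\mathcal G_4(u_k)$. So $\xi_k=o(\|e_k\|)$, and Lemma 3.1(ii) applies. ∎

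Part (i) uses only differentiability at $u^*$, so it also holds in the setting of Proposition 2.6. For $m=1$, strict differentiability makes the coefficient bound unnecessary. The proof uses the splitting of the residual from [2, 3, 16].

**Corollary 3.3.** *Suppose that Assumption 2.1 holds, and let $\hat c\in(c,1)$ and $M\in[1,\infty]$. If $u_0$ is close enough to $u^*$, then Anderson(1) applied to $\mathcal G_J$ converges to $u^*$, and $\|x_{k+1}\|\le\hat c\|x_k\|$ for all $k$.*

*Proof.* Take a ball about $u^*$ on which $\mathcal G_J-A$ has Lipschitz constant $\varepsilon<1-c$. Let $\alpha$ be the coefficient of $y_{k-1}$, and put $\bar u=u_k-\alpha(u_k-u_{k-1})$. By minimality,
$$\|u_{k+1}-\bar u\|=\|x_k-\alpha(x_k-x_{k-1})\|\le\|x_k\| .$$
If $u_{k-1}$ and $u_k$ lie in the ball, it follows that
$$|\alpha|\,\|u_k-u_{k-1}\|\le\frac{2\|x_k\|}{1-c-\varepsilon}.$$
So $\bar u$ and $u_{k+1}$ are within $C\|x_k\|$ of $u^*$, and they lie in the ball when $\|x_k\|$ is small. Then
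$$\begin{aligned}\|x_{k+1}\|&\le\|\mathcal G_J(u_{k+1})-\mathcal G_J(\bar u)\|+\|\mathcal G_J(\bar u)-y_k+\alpha(y_k-y_{k-1})\|\\&\le\Big(c+\varepsilon+\frac{4\varepsilon}{1-c-\varepsilon}\Big)\|x_k\| .\end{aligned}$$
The first step satisfies $\|x_1\|\le(c+\varepsilon)\|x_0\|$. For small $\varepsilon$, the claim follows by induction. ∎

### 3.2. An algorithm with one evaluation per iteration

Within an iteration, most of the four evaluations can be saved. The second value in (2.3) has the small weight $\theta_j$, so it can be stored and reused. The computed residual then shows when the stored data are out of date.

> **Algorithm 3.1. Smoothing Anderson(m) with stored values**
>
> Run Algorithm 1.1, keeping data $(j,\rho,\hat y)$ that define
> $$Y(u)=\frac{G(u+p_j)-\theta_j\hat y}{1-\theta_j}.$$
> Compute $y_k$ as follows.
>
> 1. If $k\ge1$ and
> $$\rho/\ln j\le\|Y(u_k)-u_k\|\le\rho\ln j,\tag{3.7}$$
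> set $y_k=Y(u_k)$.
> 2. Otherwise *refresh* the data. Set $\rho=\|F(u_k)\|$, and stop if $\rho=0$. Let $j\ge4$ be the least integer with $r_{j+1}<\rho$, and set $\hat y=G(u_k+p_{j-1})$. Then set $y_k=Y(u_k)$ with the new data.

An iteration costs one evaluation of $G$, and a refresh costs three more.

**Theorem 3.4.** *Suppose that Assumption 2.1 holds, $M<\infty$, and $u_0$ is close enough to $u^*$. Then Algorithm 3.1 either stops at $u^*$ or satisfies (3.3). In the latter case, let $k(\epsilon)$ be the first index with $\|u_k-u^*\|\le\epsilon$. The number of evaluations of $G$ up to that index is*
$$k(\epsilon)+o(\ln(1/\epsilon))\qquad\text{as }\epsilon\to0 .$$

*Proof.* We first verify (3.1). Suppose that the data were last refreshed at a point $\hat u$ close to $u^*$. Then $j$ is large, $r_{j+1}<\rho\le r_j$, and $\rho/2\le\|\hat u-u^*\|\le\rho/(1-c)$. By (2.9),
$$\|Y(u^*)-u^*\|\le\|E_j(u^*)-u^*\|+\frac{c\,\theta_j}{1-\theta_j}\|\hat u-u^*\|\le C\theta_j\rho.\tag{3.8}$$
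The Lipschitz constant of $Y$ on $\mathbb R^n$ is at most $c/(1-\theta_j)\le(1+c)/2$. So, for every $u$,
$$\tfrac{1-c}2\|e\|-C\theta_j\rho\le\|Y(u)-u\|\le2\|e\|+C\theta_j\rho .$$

Since $\theta_j\ln j\to0$, for large $j$ a point that passes the test (3.7) satisfies
$$\frac\rho{4\ln j}\le\|e\|\le\frac{4\rho\ln j}{1-c},\tag{3.9}$$
and a point that fails it satisfies
$$\|e\|\le\frac{4\rho}{(1-c)\ln j}\qquad\text{or}\qquad\|e\|\ge\frac{\rho\ln j}4.\tag{3.10}$$
The point $\hat u$ itself satisfies (3.9). Thus (3.9) holds whenever a value of $Y$ is used as $y_k$.

As $\rho\le t_{j+2}\le j^{-1/2}t_j$, (3.9) implies $e+p_j\in B_j$. Assumption 2.1(ii), (3.8) and (3.9) now give
$$\|Y(u)-u^*-Ae\|\le C(\delta_j+\theta_j\ln j)\,\|e\| .$$
Moreover $\|e\|\ge r_{j+1}/(4\ln j)$, so $j\to\infty$ as $\|e\|\to0$. This proves (3.1), and Lemma 3.1 gives (3.3).

It remains to count the refreshes. We may assume that there are infinitely many, at times $k_1<k_2<\cdots$. Iterating (3.2) and using the monotonicity of $W_k$, we get, as $k\to\infty$,
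$$\|x_s\|\le\|x_{s'}\|+o(W_k)\qquad\text{uniformly for }s\ge s'\ge k.\tag{3.11}$$

Let $k=k_i$ and $l=k_{i+1}$, and let $j$ be the index stored at time $k$. By (3.10) and (3.4), one of $\|x_k\|$ and $\|x_l\|$ is at most $C/\ln j$ times the other. Both are at most $W_k$, so the smaller one is $o(W_k)$. By (3.11), $\|x_s\|=o(W_k)$ uniformly for $s\ge l$. Since $k_{i+m+1}\ge l+m$, we conclude that
$$W_{k_{i+m+1}}=o(W_{k_i}).$$

Hence $\ln(1/W_{k_i})/i\to\infty$. For $k_i<k(\epsilon)$, (3.4) gives $W_{k_i}\ge(1-c)\epsilon/2$. So the number of refreshes before $k(\epsilon)$ is $o(\ln(1/\epsilon))$. ∎

**Remark 3.1.** These results concern exact arithmetic. The exponents in (2.1) and (2.2) were chosen so that one formula works for every $G$, and they are not tuned for computation. The neighborhoods of $u^*$ depend on $G$ and may be very small. We report no numerical experiments.

## 4. Applications and examples

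We return to the three problem classes considered in [2].

### 4.1. Minimax problems with general constraints

Let $f(x,y)$ be a quadratic function that is strongly convex in $x$ and strongly concave in $y$. Let $\Omega=\mathcal X\times\mathcal Y$ be nonempty, closed, convex and semialgebraic. The saddle point of $f$ on $\Omega$ is the fixed point of
$$G(u)=P_\Omega(u-\alpha L(u)),\qquad L=(\nabla_xf,\,-\nabla_yf).$$
This mapping is a contraction for small $\alpha>0$, because $L$ is strongly monotone and Lipschitz continuous. It is semialgebraic, because the projection is defined by a first-order formula.

The smoothing in [2] requires $\Omega$ to be a box. Theorems 2.5, 2.7, 3.2 and 3.4 also cover polyhedra, second-order cones, spectrahedra and their intersections. They use only a routine that evaluates $G$, and they need neither strict complementarity nor a constraint qualification.

### 4.2. Complementarity and nonsmooth Dirichlet problems

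The linear complementarity problem and the discretized Dirichlet problem in [2] both lead to piecewise affine contractions. For such a mapping, $g$ agrees near $0$ with a piecewise linear $h$. If $v$ avoids finitely many hyperplanes, then $h$ equals a linear mapping $A$ on an open cone containing $v$. With $v_j\equiv v$, for large $j$ and $u\in U_j$ we get
$$E_j(u)=u^*+\frac{A(e+t_jv)-\theta_jA(e+t_{j-1}v)}{1-\theta_j}=u^*+Ae .$$
So $\mathcal G_J$ is exactly affine near $u^*$, however many pieces of $G$ meet there.

**Example 4.1.** Let $G(u)=\max\{Bu+b,0\}$, where $\|B\|<1$ and $B$ has nonnegative entries and no zero row. Both choices $v=\pm(1,\ldots,1)^{\rm T}$ are admissible, and $A=\operatorname{diag}(\sigma_i)B$. Here $\sigma_i=1$ if $(Bu^*+b)_i>0$ and $\sigma_i=0$ if $(Bu^*+b)_i<0$. At a degenerate index, where $(Bu^*+b)_i=0$, the plus sign gives $\sigma_i=1$ and the minus sign gives $\sigma_i=0$. The minus sign therefore removes every degenerate row from the Jacobian, although the algorithm never determines which rows these are.

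## 5. Conclusions

Exact smoothing was introduced in [2] for the max function, using an explicit description of its kink. Theorem 2.5 shows that, near the solution, no such description is needed. Four function values turn any semialgebraic contraction into a mapping that has the same fixed point and is continuously differentiable around it. Theorem 2.7 gives every higher order of smoothness, and Theorem 2.8 shows that contractivity alone is not enough. For semialgebraic and composite max problems, smoothed Anderson acceleration with bounded coefficients converges locally with at most the worst-case factor of a linear problem, and by Theorem 3.4 it needs only $o(\ln(1/\epsilon))$ additional evaluations to do so.
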